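\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}
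\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Instability of Ridgeless Random Feature Regression:\\ A Runge Phenomenon and the Sharp Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Schaeffer bounded the risk of unregularized regression with $N$ random Fourier features and $m$ samples, for normal data and weights with variances $\gamma^2$ and $\sigma^2$. They require that $n=\min\{m,N\}$ be at most a multiple of $(4\gamma^2\sigma^2+1)^{d/4}$. We show that, for noiseless data in any fixed dimension $d$, the exponent $d/4$ can be raised to every number below $d/2$ and to no number above it. Below this exponent the risk is $\mathcal{O}(1/n)$. Above it the risk is $\exp(n^{1/d+o(1)})$ with high probability, for a target which is the Gaussian kernel itself. The divergence occurs on both sides of the interpolation threshold and for every polynomial ratio between $N$ and $m$. For fixed variances it occurs whenever $2\gamma^2\sigma^2>1$. In dimension one the risk equals $(2\gamma^2\sigma^2+o(1))^n$, so this threshold is exact, and above it the second descent is delayed until $N=\exp(m^{1+o(1)})$. We also determine the logarithm of the condition number to leading order.
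\end{abstract}

\section{Introduction}

A random feature model fits $m$ samples by a linear combination of $N$ randomly drawn functions \cite{RR07,RR08}. For Fourier features, training amounts to solving a linear system with matrix $\A=[\exp(i\langle\bx_j,\bomega_k\rangle)]\in\C^{m\times N}$. The simplest method applies the pseudo-inverse $\A^\dagger$ to the outputs. This gives the least squares fit when $m\geq N$ and the minimum norm interpolator when $m\leq N$.

Chen and Schaeffer \cite{CS} studied this method for $\bx_j\sim\cN(\bzero,\gamma^2\bI_d)$ and $\bomega_k\sim\cN(\bzero,\sigma^2\bI_d)$. They assume that one of $m,N$ exceeds the other by a logarithmic factor, and that the \emph{complexity condition}
\begin{equation}\label{eq:CS}
\min\{m,N\}\leq\sqrt{\delta}\,\eta\,(4\gamma^2\sigma^2+1)^{d/4}
\end{equation}
holds, where $\delta$ and $\eta$ are confidence and accuracy parameters. They then show that $\A$ is well-conditioned, and deduce risk bounds which need no penalty term \cite[Theorems 3.1, 4.1 and 4.2]{CS}.

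Once $d$, $\gamma$ and $\sigma$ are fixed, \eqref{eq:CS} caps the size of the problem. There are reasons to hope that the risk bounds do not need such a cap, at least for exact data. The bounds for ridge regression in \cite{RuRo} have none. Moreover, the limit $N=\infty$ of the minimum norm interpolator is an orthogonal projection in the reproducing kernel Hilbert space (RKHS), so it stays bounded on targets in that space however ill-conditioned the system is. We show that a cap is nevertheless necessary, and we find its correct exponent.

\subsection{Some Related Work}
The conditioning results of \cite{CS} were extended in \cite{CSW} to separated points and subgaussian distributions, again under conditions which keep the Gram matrix close to the identity. When the dimension grows with the sample size, the risk is known precisely \cite{MM,LCM,MMM}, and in the setting of \cite{MMM} polynomially many features already match the kernel method. The lower bounds for ridgeless regression in \cite{RZ,BBP,Holz} are driven by noise in the outputs. In contrast, our outputs are exact and the kernel interpolator converges.

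Ming and Yu \cite{MY} proved that on bounded domains the span of random Fourier features contains spectrally accurate approximations of smooth targets. They also proved super-exponential decay of the singular values, which bounds the condition number from below. Our proofs need a matching upper bound. Such bounds are usually obtained by constructing interpolating polynomials under geometric hypotheses on the nodes; see \cite{Li,DB}. We use the same duality for a growing number of random nodes.

The mechanism of divergence is related to the flat limit of radial basis functions \cite{DF} and to the Runge phenomenon for Gaussian interpolation \cite{PD}. The poor stability of polynomial least squares with normal samples is discussed in \cite{TZ}. The closest work to our one-dimensional result is that of Yarotsky \cite{Yar}, who expressed the error of interpolation by real exponentials through the Harish-Chandra--Itzykson--Zuber (HCIZ) integral and proved convergence on bounded intervals. We borrow this idea. For Fourier features the integral oscillates and can vanish, so it needs a separate lower bound.

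\subsection{Our Contributions}
Let $n=\min\{m,N\}$. The following results concern a fixed dimension and noiseless outputs.
\begin{itemize}
\item The risk bounds of \cite[Theorems 4.1 and 4.2]{CS} remain valid for large $n$ when $d/4$ in \eqref{eq:CS} is replaced by any exponent below $d/2$. For every exponent above $d/2$ they fail by a factor $\exp(n^{1/d+o(1)})$ (Theorem \ref{thm:exponent}).
\item For fixed variances with $2\gamma^2\sigma^2>1$, the risk diverges in every dimension. For $d=1$ we find its exact exponential rate, which shows that the constant $2$ is optimal (Theorem \ref{thm:runge}). We know of no earlier divergence result for this estimator with exact data and a target in the RKHS.
\item We give matching upper and lower bounds for the logarithm of the condition number, including at $N=m$ (Theorem \ref{thm:cond}).
\item For $d=1$ and $2\gamma^2\sigma^2>1$, we locate the second descent of the risk at $N=\exp(m^{1+o(1)})$ (Theorems \ref{thm:runge} and \ref{thm:descent}).
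\end{itemize}

\subsection{Notation}
The dimension $d$ is fixed, and we consider sequences of parameters $(m,N,\gamma,\sigma)$. Set
$$n=\min\{m,N\},\qquad M=\max\{m,N\},\qquad \beta=\gamma\sigma,\qquad q=(d!\,n)^{1/d}.$$
All limits are taken as $n\to\infty$. An event holds \emph{with high probability} if its probability tends to one. Each $o(\cdot)$ term has a deterministic bound, uniform in the free variables. We write $a\lessapprox b$ if $a\leq q^{o(q)}b$. The constants $c,C>0$ depend only on fixed parameters and may change between lines.

The Euclidean length in $\R^d$ is $|\bx|$, and the coordinates of $\bx$ are $x^{(1)},\dots,x^{(d)}$. The $n$-th singular value of $\A$ is $s_{\min}(\A)$, and $\kappa(\A)=\|\A\|_2/s_{\min}(\A)$. The space $\mathcal{P}_\ell$ of complex polynomials on $\R^d$ with degree at most $\ell$ has dimension $D_\ell=\binom{\ell+d}{d}$. Thus $q$ is asymptotically the degree at which this dimension reaches $n$. For a polynomial $P$, the norm $\cn{P}$ is the sum of the moduli of its coefficients; it is submultiplicative. Finally, $T_\ell g\in\mathcal{P}_\ell$ is the Taylor polynomial of $g$ at the origin.

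\section{A Motivating Example}
Our lower bounds all use one target,
\begin{equation}\label{eq:target}
f_\rho(\bx)=\int_{\R^d}e^{i\langle\bx,\bomega\rangle}\rho(\bomega)\,d\bomega=\exp(-\sigma^2|\bx|^2/2),
\end{equation}
where $\rho$ is the density of the weights. It is easy to approximate: the plain average of the $N$ features has expected risk at most $1/N$.

Let $d=1$ and $\mu=\cN(0,\gamma^2)$. By Stirling's formula, the term of degree $2J$ in the Taylor series of $f_\rho$ has squared $L^2(d\mu)$ norm
$$\Big(\frac{\beta^2}{2}\Big)^{2J}\frac{(4J-1)!!}{(J!)^2}=(2\beta^2+o(1))^{2J}\qquad(J\to\infty).$$
Hence the series converges in $L^2(d\mu)$ if $2\beta^2<1$ and diverges if $2\beta^2>1$. This term draws its mass from inputs and frequencies of order $\sqrt J$, whereas the samples and weights only reach order $\sqrt{\log M}$. On the larger scale they all look like the origin, which suggests that the trained model behaves like a Taylor polynomial with $n$ coefficients. This heuristic is not used in the proofs, but it predicts the correct threshold.

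\section{Generalization Error Beyond the Complexity Condition}\label{sec:results}

\subsection{Set-up}
\begin{assumption}\label{as:model}
The samples $\bx_1,\dots,\bx_m\sim\mu=\cN(\bzero,\gamma^2\bI_d)$ and the weights $\bomega_1,\dots,\bomega_N\sim\cN(\bzero,\sigma^2\bI_d)$ are independent, and $\A$ has entries $\exp(i\langle\bx_j,\bomega_k\rangle)$. The outputs are $y_j=f(\bx_j)$, where
$$f(\bx)=\int_{\R^d}\alpha(\bomega)e^{i\langle\bx,\bomega\rangle}d\bomega,\qquad \|f\|_\rho:=\sup_{\bomega}|\alpha(\bomega)/\rho(\bomega)|<\infty.$$
\end{assumption}
This is the model of \cite{CS} without noise, and it is in force throughout. Note that $\|f_\rho\|_\rho=1$. The minors of $\A$ are nonzero analytic functions of the samples and weights, so $\A$ has full rank almost surely. The trained model and its risk are
$$\bc^\sharp=\A^\dagger\by,\qquad f^\sharp(\bx)=\sum_{k=1}^Nc_k^\sharp e^{i\langle\bx,\bomega_k\rangle},\qquad R(f^\sharp)=\|f-f^\sharp\|_{L^2(d\mu)}^2.$$

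\subsection{Main Results}
For large $\beta$, condition \eqref{eq:CS} allows $n$ of order $\beta^{d/2}$. The critical scale turns out to be the square of this.

\begin{theorem}[\textbf{Sharp Complexity Exponent}]\label{thm:exponent}
Fix $\varepsilon\in(0,1)$. There is a constant $C=C(d,\varepsilon)$ for which the following hold.
\begin{itemize}
\item[(a)] (\textbf{Stable Regime}) If $n\leq\beta^{(1-\varepsilon)d}$ and $M\geq Cn\log n$, then for any deterministic choice of $f$, with high probability,
$$R(f^\sharp)\leq C\,\|f\|_\rho^2/n.$$
\item[(b)] (\textbf{Unstable Regime}) If $\beta\geq1$, $n\geq\beta^{(1+\varepsilon)d}$ and $M\leq\exp(n^{o(1)})$, then with high probability
$$R(f_\rho^\sharp)=\exp\big(n^{1/d+o(1)}\big).$$
\end{itemize}
\end{theorem}

For fixed $\delta$ and $\eta$, the noiseless bounds in \cite{CS} are at least of order $\beta^2\|f\|_\rho^2/N$ for least squares and $\|f\|_\rho^2/\sqrt m$ for interpolation. Part (a) is smaller than both for large $n$. Those bounds are also at most polynomial in $M$ and $\beta$, so Part (b) violates them. Part (b) covers $m>N$, $m=N$ and $m<N$, and allows $M$ to be any power of $n$.

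\begin{theorem}[\textbf{Runge Threshold}]\label{thm:runge}
Fix $\beta>0$.
\begin{itemize}
\item[(a)] (\textbf{Any Dimension}) If $M\leq\exp(n^{o(1)})$, then with high probability
$$R(f_\rho^\sharp)\geq(2\beta^2-o(1))^q.$$
\item[(b)] (\textbf{Exact Rate}) If $d=1$ and $\log M=o(n/\log n)$, then with high probability
$$(2\beta^2-o(1))^n\leq R(f_\rho^\sharp)\leq\sup_{\|f\|_\rho\leq1}R(f^\sharp)\leq(2\beta^2+o(1))^n.$$
\end{itemize}
\end{theorem}

In particular, the standard choice $\gamma=\sigma=1$ diverges in every fixed dimension. The lower bounds for general $d$ rest on an estimate of the smallest singular value, which holds in the following range.

\begin{assumption}\label{as:range}
For some fixed $\varepsilon>0$, we have $\varepsilon\leq\beta\leq q^{1-\varepsilon}$. In addition, $M\leq\exp(n^{o(1)})$.
\end{assumption}

\begin{theorem}[\textbf{Condition Number}]\label{thm:cond}
Under Assumption \ref{as:range}, with high probability,
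$$s_{\min}(\A)=(\beta/q)^{q+o(q)}\qquad\text{and}\qquad\kappa(\A)=(q/\beta)^{q+o(q)}.$$
\end{theorem}

Some upper bound on $M$ is necessary for divergence, as the next result shows.

\begin{theorem}[\textbf{Delayed Second Descent}]\label{thm:descent}
Fix $\beta>0$. If $m=n$ and $N\geq q^{5q}$, then $\sup_{\|f\|_\rho\leq1}R(f^\sharp)\to0$ in probability.
\end{theorem}

Thus for $d=1$ and $2\beta^2>1$, the risk of the minimum norm interpolator grows exponentially while $\log N=o(m/\log m)$, and tends to zero once $\log N\geq5m\log m$. We prove Theorem \ref{thm:cond} in Section \ref{sec:cond} and the other three theorems in Section \ref{sec:proofs}.

\begin{remark}
For $d=1$ and polynomial $M$, we have $\kappa(\A)=n^{n+o(n)}$ for every fixed $\beta$. The risk, however, decays exponentially if $2\beta^2<1$ and grows exponentially if $2\beta^2>1$. On these scales the condition number does not predict the risk, and neither quantity peaks at $N=m$.
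\end{remark}

\begin{remark}\label{rem:zero}
Theorem \ref{thm:exponent}(a) expresses stability and should not be read as a guarantee of learning. Indeed,
\begin{equation}\label{eq:zero}
\|f\|_{L^2(d\mu)}^2\leq\|f\|_\rho^2\,\E e^{-\gamma^2|\bomega_1-\bomega_2|^2/2}=(2\beta^2+1)^{-d/2}\|f\|_\rho^2,
\end{equation}
so the zero function obeys the same risk bound. Since $(2\beta^2+1)^2\geq4\beta^2+1$, the zero function also has risk at most $\|f\|_\rho^2/n$ whenever \eqref{eq:CS} holds with $\delta,\eta\leq1$.
\end{remark}

\section{Conditioning Above the Critical Scale}\label{sec:cond}

Replacing $(\bx,\bomega)$ by $(\bx/\gamma,\gamma\bomega)$ preserves $\A$, $\|f\|_\rho$ and the risk. From now on we take $\gamma=1$ and $\sigma=\beta$, and write $\bomega_k=\beta\bw_k$. The $\bx_j$ and $\bw_k$ are then standard normal, and exchanging them transposes $\A$. By a union bound, with high probability they all have length at most
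$$r:=2\sqrt{d\log M}.$$
Under Assumption \ref{as:range}, the factors $M$, $C^q$, $r^{\mathcal{O}(q)}$ and $\beta^{o(q)}$ are all $q^{o(q)}$, and we absorb them into $\lessapprox$.

We use two facts about Taylor polynomials. First, if $g(\bx)=\int e^{i\beta\langle\bx,\bw\rangle}d\nu(\bw)$ for a complex measure $\nu$ with finite moments, then the remainder bound for $e^{it}$ gives
\begin{equation}\label{eq:tail}
|g(\bx)-T_\ell g(\bx)|\leq\frac{(\beta|\bx|)^{\ell+1}}{(\ell+1)!}\int|\bw|^{\ell+1}d|\nu|(\bw),\qquad\bx\in\R^d.
\end{equation}
For the second, say that a finite set $S\subset\R^d$ has an \emph{$(\ell,\Lambda)$-basis}, where $\Lambda\geq1$, if for each $\bz\in S$ there is $L_{\bz}\in\mathcal{P}_\ell$ with $\cn{L_{\bz}}\leq\Lambda$ which equals $1$ at $\bz$ and vanishes on the rest of $S$. Suppose this holds, and let $g=\sum_{\bz\in S}c_{\bz}e^{i\beta\langle\cdot,\bz\rangle}$. Since $c_{\bz}=\sum_{\bz'}c_{\bz'}L_{\bz}(\bz')$, some moment $\sum_{\bz}c_{\bz}\bz^{\ba}$ of order $h\leq\ell$ has modulus at least $\|\bc\|_\infty/\Lambda$. The coefficient of $\bx^{\ba}$ in $g$ is this moment times $(i\beta)^h/\ba!$, and $\ba!\leq h!$. Therefore
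\begin{equation}\label{eq:head}
\cn{T_\ell g}\geq\frac{\|\bc\|_\infty}{\Lambda}\min_{h\leq\ell}\frac{\beta^h}{h!}=\frac{\|\bc\|_\infty}{\Lambda}\min\Big\{1,\frac{\beta^\ell}{\ell!}\Big\}.
\end{equation}
Lemma \ref{lm:poly} supplies such bases for random points. We apply it to $\{\bx_j\}_{j\leq n}$ and to $\{\bw_k\}_{k\leq n}$, and we write $p=q+o(q)$ for the degree defined there.

\begin{proof}[Proof of Theorem \ref{thm:cond}]
By symmetry we may assume $N=n$. Since $1\leq\|\A\|_2\leq M$ and $\log(q/\beta)$ is comparable to $\log q$, it suffices to show that $s_{\min}(\A)=(\beta/q)^qq^{o(q)}$.

Because $D_p<n$, there is a unit vector $\bc$ such that $\sum_kc_ke^{i\beta\langle\cdot,\bw_k\rangle}$ has vanishing Taylor polynomial of degree $p$. Then \eqref{eq:tail} gives $\|\A\bc\|_2\lessapprox(\beta/q)^q$, which is the upper bound.

For the lower bound, let $\A_0$ be the leading $n\times n$ block of $\A$, so that $s_{\min}(\A)\geq s_{\min}(\A_0)$. As in \cite{RV}, we consider the distance from each row to the span of the others. For $j\leq n$, choose a unit vector $\bc^{(j)}$ annihilated by all rows of $\A_0$ other than the $j$-th, as a measurable function of those rows. Put
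$$g_j=\sum_kc_k^{(j)}e^{i\beta\langle\cdot,\bw_k\rangle},\qquad\ell=\lceil3q/\varepsilon\rceil.$$
On an event of high probability which depends only on the weights, Lemma \ref{lm:poly}(c), \eqref{eq:head} and \eqref{eq:tail} give
$$\cn{T_\ell g_j}\gtrapprox(\beta/q)^q\gtrapprox q^{-q},\qquad\sup_{|\bx|\leq r}|g_j-T_\ell g_j|\lessapprox(\beta/q)^\ell\leq q^{-3q}.$$
The point $\bx_j$ is independent of $g_j$ and of the weights. Lemma \ref{lm:ball} with $t=1/\log n$ therefore shows that
\begin{equation}\label{eq:row}
|g_j(\bx_j)|\gtrapprox(\beta/q)^q
\end{equation}
with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, with high probability the set $S$ of indices violating \eqref{eq:row} has size $o(n)$.

Let $\|\A_0^T\bu\|_2\leq1$. Since $\bu^T\A_0\bc^{(j)}=u_jg_j(\bx_j)$, we have $|u_j|\lessapprox(q/\beta)^q$ for $j\notin S$. It follows that the function $h(\bw)=\sum_{j\in S}u_je^{i\beta\langle\bx_j,\bw\rangle}$ satisfies $\max_k|h(\bw_k)|\lessapprox(q/\beta)^q$. By Lemma \ref{lm:poly}(b), the set $\{\bx_j\}_{j\in S}$ has an $(o(q),q^{o(q)})$-basis. Applying in turn \eqref{eq:head}, Lemma \ref{lm:poly}(a) and \eqref{eq:tail}, we obtain
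$$\|\bu_S\|_\infty\lessapprox\cn{T_ph}\lessapprox\max_k|T_ph(\bw_k)|\lessapprox(q/\beta)^q+(\beta/q)^q\|\bu_S\|_\infty.$$
The last term can be absorbed on the left, since $(\beta/q)^q\leq q^{-\varepsilon q}$. Hence $\|\bu\|_2\lessapprox(q/\beta)^q$, which proves the lower bound.
\end{proof}

\section{Proofs of the Risk Bounds from Section \ref{sec:results}}\label{sec:proofs}

We first bound the trained coefficients and the training error for the target $f_\rho$. For $K\in(0,\infty]$ and $\bw\sim\cN(\bzero,\bI_d)$, let
$$f_K(\bx)=\E\big[e^{i\beta\langle\bx,\bw\rangle}\mathbf{1}_{\beta|\bw|\leq K}\big].$$
Then $f_\infty=f_\rho$ and $|f_\rho-f_K|\leq\Prob(\beta|\bw|>K)\leq2^{d/2}e^{-K^2/(4\beta^2)}$.

\begin{lemma}\label{lm:apriori}
Let $f=f_\rho$ and let Assumption \ref{as:range} hold. With high probability,
\begin{equation}\label{eq:apriori}
\|\bc^\sharp\|_1\lessapprox q^{q/2},\qquad\|\by-\A\bc^\sharp\|_2\lessapprox(\beta/\sqrt q)^q,
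\end{equation}
and for $\beta\leq K\leq q$,
\begin{equation}\label{eq:resK}
\max_{j\leq m}|f_K(\bx_j)-f^\sharp(\bx_j)|\leq C\sqrt m\,e^{-K^2/(4\beta^2)}+(K/q)^qq^{o(q)}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lm:poly}(a), some $D_p$ of the points $\bw_k$ have a $(p,q^{o(q)})$-basis $\{L_k\}$. Set $\tilde c_k=\E[L_k(\bw)\mathbf{1}_{\beta|\bw|\leq K}]$ for these indices and $\tilde c_k=0$ otherwise. Every $P\in\mathcal{P}_p$ equals $\sum_kP(\bw_k)L_k$. Hence $f_K$ and $\sum_k\tilde c_ke^{i\beta\langle\cdot,\bw_k\rangle}$ have the same Taylor polynomial of degree $p$. With $\Theta_K=\E[(1+|\bw|)^{p+1}\mathbf{1}_{\beta|\bw|\leq K}]$, this and \eqref{eq:tail} give
$$\|\tilde\bc\|_1\lessapprox\Theta_K,\qquad\max_{j\leq m}|f_K(\bx_j)-(\A\tilde\bc)_j|\lessapprox(\beta/q)^q\Theta_K.$$
We have $\Theta_\infty\lessapprox q^{q/2}$, and $\Theta_K\lessapprox(K/\beta)^q$ for $\beta\leq K\leq q$. Both residual bounds now follow from $\|\by-\A\bc^\sharp\|_2\leq\|\by-\A\tilde\bc\|_2$.

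For the coefficients, take $K=\infty$ and write $\bc^\sharp=\A^\dagger\A\tilde\bc+\A^\dagger(\by-\A\tilde\bc)$. The matrix $\A^\dagger\A$ is an orthogonal projection, and $\|\A^\dagger\|_2\lessapprox(q/\beta)^q$ by Theorem \ref{thm:cond}. Thus both terms have norm $\lessapprox q^{q/2}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:exponent}(b) and \ref{thm:runge}(a)]
Write $f=f_\rho$. In both settings Assumption \ref{as:range} holds for a suitable $\varepsilon$. By \eqref{eq:apriori},
$$R(f^\sharp)\leq(1+\|\bc^\sharp\|_1)^2\lessapprox q^q,$$
which is the upper bound in Theorem \ref{thm:exponent}(b). The lower bounds are statements about convergence in probability. We may therefore pass to a subsequence along which $\log\beta/\log q\to v\in[0,1)$.

\medskip\noindent\textbf{Case 1: $v<1/2$.} We show that $f^\sharp$ is close to a polynomial of degree slightly above $q$ which agrees with $f$ to order slightly below $q$. Decrease $\varepsilon$ so that $\varepsilon\leq1/2$ and $\vartheta:=\beta/\sqrt q\leq q^{-\varepsilon}$. Fix $0<\eta<\varepsilon/10$ and set
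$$J=\lfloor(1-\eta)q/2\rfloor,\qquad s=\lceil\eta q/\varepsilon\rceil,\qquad\ell=2(J+s)-1.$$
For large $n$ we have $s\leq J/2$, $2J\leq p$ and $\ell\geq(1+\eta/\varepsilon)q$. Define
\begin{equation}\label{eq:P}
g=f^\sharp-f,\qquad P=T_\ell f^\sharp-T_{2J-1}g.
\end{equation}
Then $P$ has degree less than $2(J+s)$ and $T_{2J-1}P=T_{2J-1}f$.

By \eqref{eq:tail}, \eqref{eq:apriori} and $\E|\bw|^{p+1}\lessapprox q^{q/2}$, both $g$ and $g-T_pg$ are $\lessapprox\vartheta^q$ in modulus at the samples. Lemma \ref{lm:poly}(a) gives $\cn{T_pg}\lessapprox\vartheta^q$. Using \eqref{eq:tail} and \eqref{eq:apriori} once more, we find for $|\bx|\leq2\sqrt q$ that
\begin{align*}
|f^\sharp-P|\leq|f^\sharp-T_\ell f^\sharp|+|T_{2J-1}g|
&\lessapprox q^{q/2}\vartheta^{(1+\eta/\varepsilon)q}+\vartheta^qq^{(1-\eta)q/2}\\
&\leq2\beta^qq^{-\eta q/2}=2\beta^{(1-\eta)q}\vartheta^{\eta q}\lessapprox\beta^{2J}q^{-\varepsilon\eta q}.
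\end{align*}
By Lemma \ref{lm:barrier}, the $L^2(d\mu)$ norm of $f-P$ on this ball is at least $\beta^{2J}e^{-\mathcal{O}(q)}$. The difference $f^\sharp-P$ is negligible in comparison, so the same lemma yields
\begin{equation}\label{eq:lower}
R(f^\sharp)\geq\tfrac14(2\beta^2)^{2J}(\beta J)^{-4}(cs/J)^{2s}.
\end{equation}
Here $(cs/J)^{2s}\geq\exp(-Cq\eta\log(1/\eta))$ with $C$ independent of $\eta$, and $\eta$ is arbitrarily small. For fixed $\beta$ this proves Theorem \ref{thm:runge}(a). For $\beta\geq1$ it gives $R(f^\sharp)\geq(2-o(1))^q$, as needed for Theorem \ref{thm:exponent}(b).

\medskip\noindent\textbf{Case 2: $v\geq1/2$.} We use the fact that $f$ contains frequencies which $f^\sharp$ lacks. Fix $0<\eta<\min\{1/10,(1-v)/2\}$ and set
$$K=q^{1-\eta},\qquad B=q^{1-2\eta},\qquad\Gamma=(B/\beta)^2.$$
Then $\beta r=o(B)$ and $q^c\leq\Gamma\leq q^{1-4\eta+o(1)}=o(B)$. Since $(K/\beta)^2=q^{2\eta}\Gamma$ and $\log m\leq q^{o(1)}$, estimate \eqref{eq:resK} gives
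\begin{equation}\label{eq:smallres}
\max_{j\leq m}|f_K(\bx_j)-f^\sharp(\bx_j)|\leq e^{-20\Gamma}.
\end{equation}
With $\sinc t=(\sin t)/t$, $b=\lfloor B/(4d)\rfloor$ and $b'=\lceil q/\eta\rceil$, define the window
$$W(\bx)=\prod_{a=1}^d\sinc^b(2x^{(a)})\,\sinc^{b'}(q^{-3\eta}x^{(a)}).$$
It is the characteristic function of a random vector $\boldsymbol{\zeta}$ with $|\boldsymbol{\zeta}|\leq\sqrt d\,(2b+q^{-3\eta}b')\leq B$. Moreover,
$$|W(\bx)|\leq2^{-b}\ \text{ if }\|\bx\|_\infty\geq1,\qquad|W(\bx)|\leq q^{-q}\ \text{ if }\|\bx\|_\infty\geq q^{4\eta}.$$
The function $G=(f_K-f^\sharp)W$ vanishes at infinity, and its frequencies lie in the ball of radius $2K$. Let $H=\max|G|=|G(\bx_*)|$.

To bound $H$ from below, let $\psi(\bx)=\pi^{-d}e^{-3iBx^{(1)}}\prod_a\sinc^2(x^{(a)})$. Then $\int|\psi|=1$, and
$$\int e^{i\langle\bx,\bxi\rangle}\psi(\bx)\,d\bx=\chi(\bxi-3B\boldsymbol{e}_1),\qquad\chi(\bxi)=\prod_a(1-|\xi^{(a)}|/2)_+.$$
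The frequencies of $f^\sharp W$ have length at most $2B$, so $\int f^\sharp W\psi=0$. Since $\chi\geq0$ and $\int\chi\geq1$,
\begin{equation}\label{eq:H}
H\geq\int G\psi=\E\big[\mathbf{1}_{|\bomega|\leq K}\,\chi(\bomega+\boldsymbol{\zeta}-3B\boldsymbol{e}_1)\big]\geq\min_{|\bomega|\leq5B}\rho(\bomega)\geq e^{-13\Gamma},
\end{equation}
where $\bomega\sim\rho$ is independent of $\boldsymbol{\zeta}$.

Bernstein's inequality for band-limited functions, applied along lines, shows that $G$ is $2KH$-Lipschitz. Hence $|G|\geq H/2$ on the ball $\mathcal{D}$ of radius $1/(4K)$ about $\bx_*$. With high probability, every ball of this radius centered in $[-2,2]^d$ contains a sample. Indeed, divide the cube into $\mathcal{O}(K^d)$ cells of side $c/K$; each is empty with probability at most $\exp(-cq^{\eta d})$. Thus $\|\bx_*\|_\infty\leq2$ would contradict \eqref{eq:smallres} and \eqref{eq:H}. If $\|\bx_*\|_\infty\geq q^{4\eta}$, then $H\leq(1+\|\bc^\sharp\|_1)q^{-q}\lessapprox q^{-q/2}$, which also contradicts \eqref{eq:H}.

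It follows that $1\leq\|\bx\|_\infty\leq2q^{4\eta}$ on $\mathcal{D}$. Therefore $\mu(\mathcal{D})\geq\exp(-Cq^{8\eta})$, and on $\mathcal{D}$,
$$|f-f^\sharp|\geq|f_K-f^\sharp|-1\geq2^{b-1}e^{-13\Gamma}-1\geq e^{cB}.$$
Because $8\eta<1-2\eta$, we conclude that $R(f^\sharp)\geq\exp(cq^{1-2\eta})$. As $\eta$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:runge}(b)]
Here $q=n$ and $r^2\log n=o(n)$.

\medskip\noindent\textbf{Upper bound.} Let $\ba(x)=(e^{i\beta xw_k})_k$ and $\bb(w)=(e^{i\beta x_jw})_j$. The error at $x$ for the single frequency $\beta w$ is
$$\mathcal{E}(x,w)=e^{i\beta xw}-\ba(x)^T\A^\dagger\bb(w).$$
We claim that with high probability, for all real $x$ and $w$,
\begin{equation}\label{eq:E}
|\mathcal{E}(x,w)|\leq e^{o(n)}\Phi(x,w),\qquad\Phi(x,w):=\frac{\beta^n(|x|+r)^n(|w|+r)^n}{n!}.
\end{equation}
The claim is symmetric in samples and weights, so assume $N=n$. For a set $S$ of $n$ rows, let $\A_S$ be the corresponding square submatrix. Let $\A_S^+$ be the feature matrix obtained by appending the sample $x$ and the weight $\beta w$. The Schur complement and Cauchy--Binet formulas give
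$$\mathcal{E}(x,w)\det(\A^*\A)=\det\left(\begin{bmatrix}\A^*&\bzero\\\bzero&1\end{bmatrix}\begin{bmatrix}\A&\bb(w)\\\ba(x)^T&e^{i\beta xw}\end{bmatrix}\right)=\sum_S\overline{\det\A_S}\,\det\A_S^+,$$
and $\det(\A^*\A)=\sum_S|\det\A_S|^2$.

Write $(w_1,\dots,w_n)=t\sqrt n\,\boldsymbol{\theta}$ with $\|\boldsymbol{\theta}\|_2=1$ and $t>0$. For a unitary matrix $\bU$ and $z\in\C$, set
$$F_S(\bU)=\beta\sqrt n\,\tr\big(\diag(x_S)\bU\diag(\boldsymbol{\theta})\bU^*\big),\qquad H_S(z)=\int e^{izF_S(\bU)}d\bU.$$
Following \cite{Yar}, apply Lemma \ref{lm:HCIZ} to both determinants. The integral for $\A_S^+$ has modulus at most one, so
$$|\det\A_S|=V_S|H_S(t)|,\qquad|\det\A_S^+|\leq V_S\,\Phi(x,w),$$
where $V_S=|\Delta(x_S)\Delta(\beta w_1,\dots,\beta w_n)|/\prod_{h<n}h!$. The numbers $\pi_S=V_S^2/\sum_{S'}V_{S'}^2$ depend only on the samples. By the Cauchy--Schwarz inequality,
$$|\mathcal{E}|\leq\Phi\,\frac{\sum_S\pi_S|H_S(t)|}{\sum_S\pi_S|H_S(t)|^2}\leq\frac{\Phi}{\sqrt{\Psi(t)}},\qquad\Psi(z):=\sum_S\pi_SH_S(z)H_S(-z).$$

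Condition on the samples and on $\boldsymbol{\theta}$. The function $\Psi$ is entire, with $\Psi(0)=1$. Each $F_S$ is real and $2\beta r\sqrt n$-Lipschitz in the Frobenius norm, and its mean cancels in the product $H_S(z)H_S(-z)$. Lemma \ref{lm:unitary} thus gives $|\Psi(z)|\leq\exp(Cr^2|z|^2)$. By Lemma \ref{lm:cartan},
$$\Psi\geq\exp(-Cr^2\log n)=e^{-o(n)}$$
on $[0,2]$, outside a set of measure $\mathcal{O}(1/n)$. The variable $t$ is independent of the samples and of $\boldsymbol{\theta}$. Since $t\sqrt n$ has a chi distribution, $t$ has density at most $C\sqrt n$ and lies in $[0,2]$ with high probability. This proves \eqref{eq:E}.

By linearity, $|f(x)-f^\sharp(x)|\leq\|f\|_\rho\,\E_w|\mathcal{E}(x,w)|$ for a standard normal $w$. The $L^h$ norm of $w$ is $(1+o(1))\sqrt{h/e}$ as $h\to\infty$, and $r=o(\sqrt n)$. Hence, simultaneously for all $f$,
\begin{equation}\label{eq:pointwise}
|f(x)-f^\sharp(x)|\leq e^{o(n)}\|f\|_\rho\big(\beta\sqrt{e/n}\,(|x|+r)\big)^n.
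\end{equation}
Squaring and integrating gives $R(f^\sharp)\leq e^{o(n)}\|f\|_\rho^2\,\beta^{2n}(e/n)^n(2n/e)^n$, which is the upper bound.

\medskip\noindent\textbf{Lower bound.} The range of $M$ is wider than in Part (a), so we replace Lemma \ref{lm:apriori} by \eqref{eq:pointwise}. Let $f=f_\rho$ and fix $0<\eta<1/20$. Define $g$ and $P$ by \eqref{eq:P}, with $J=\lfloor(1-\eta)n/2\rfloor$, $s=\lceil2\eta n\rceil$ and $\ell=2(J+s)-1$. Then $(1+\eta)n\leq\ell\leq2n$. Put
$$\lambda=\sqrt n/r\to\infty,\qquad F(z)=f^\sharp(\sqrt n\,z),\qquad G(z)=g(\sqrt n\,z).$$

The frequencies of $F$ lie in $[-\tau,\tau]$ with $\tau=\beta n/\lambda$. By \eqref{eq:pointwise}, $|F(z)|\leq C^n|z\pm i|^n$ for real $z$. The maximum principle, applied to the bounded functions $F(z)e^{\pm i\tau z}(z\pm i)^{-n}$ in the upper and lower half-planes, gives
$$|F(z)|\leq C^n(1+|z|)^ne^{\tau|z|},\qquad z\in\C.$$
By Cauchy's estimate on $|z|=\lambda$, the $h$-th Taylor coefficient of $F$ is at most $C^n\lambda^{n-h}$ in modulus. Thus $|F-T_\ell F|\leq C^n\lambda^{-\eta n}$ for $|z|\leq2$.

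The growth bound on $F$ and \eqref{eq:target} also give $|G|\leq C^n$ on the unit disk. Hence $|G-T_nG|\leq(C/\lambda)^n$ on $[-1/\lambda,1/\lambda]$. By \eqref{eq:pointwise}, $G$ obeys the same bound on this interval, and therefore so does $T_nG$. A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the unit disk, by the Bernstein--Walsh inequality. After rescaling, the $h$-th coefficient of $G$ is at most $C^n\lambda^{h-n}$ in modulus for $h\leq n$. Thus $|T_{2J-1}G|\leq C^n\lambda^{-\eta n}$ for $|z|\leq2$.

We have shown that $|f^\sharp-P|\leq C^n\lambda^{-\eta n}$ for $|x|\leq2\sqrt n$. This is smaller than any exponential in $n$, so Lemma \ref{lm:barrier} again gives \eqref{eq:lower}. Letting $\eta\to0$ finishes the proof.
\end{proof}

The two remaining proofs use the kernel matrix $\bK=\E_{\bomega}[N^{-1}\A\A^*]$, together with the implication
\begin{equation}\label{eq:dual}
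m\leq N\ \text{ and }\ N^{-1}\A\A^*\succeq c\bK\quad\Longrightarrow\quad\|\bc^\sharp\|_2^2\leq\frac{\|f\|_\rho^2}{cN}\ \text{ for all }f.
\end{equation}
To see this, write $\bc^\sharp=\A^*\bv$ with $\A\A^*\bv=\by$. Then
$$\|\bc^\sharp\|_2^2=\bv^*\by=\int\alpha(\bomega)\sum_j\overline{v_j}e^{i\langle\bx_j,\bomega\rangle}d\bomega\leq\|f\|_\rho\sqrt{\bv^*\bK\bv}\leq\frac{\|f\|_\rho\|\bc^\sharp\|_2}{\sqrt{cN}}.$$

\begin{proof}[Proof of Theorem \ref{thm:exponent}(a)]
Let $\|f\|_\rho=1$. The hypothesis gives $\beta^d\geq n^{1+\varepsilon}$, so $\|f\|_{L^2(d\mu)}^2\leq n^{-1-\varepsilon}$ by \eqref{eq:zero}. It suffices to show that $\|f^\sharp\|_{L^2(d\mu)}^2\leq C/n$.

If $m>N$, Lemma \ref{lm:stable} gives
$$\|f^\sharp\|_{L^2(d\mu)}^2\leq Cm^{-1}\|\A\bc^\sharp\|_2^2\leq Cm^{-1}\|\by\|_2^2.$$
The mean of $m^{-1}\|\by\|_2^2$ is at most $n^{-1-\varepsilon}$, and Markov's inequality gives the claim.

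If $m<N$, apply Lemma \ref{lm:stable} with frequencies $\beta\bx_j$ and evaluation points $\bw_k$. It gives $N^{-1}\A\A^*\succeq c\bK$, so $\|\bc^\sharp\|_2^2\leq C/N$ by \eqref{eq:dual}. The Gram matrix of the features in $L^2(d\mu)$ has entries $G_{kl}=e^{-|\bomega_k-\bomega_l|^2/2}\in[0,1]$. Given $\bomega_k$, the entries with $l\neq k$ are independent and have mean at most $\beta^{-d}$. Hence $\E\exp(\sum_{l\neq k}G_{kl})\leq\exp(2N\beta^{-d})$. With high probability all row sums are therefore at most $1+2N\beta^{-d}+2\log N$. By Gershgorin's theorem,
$$\|f^\sharp\|_{L^2(d\mu)}^2\leq C\Big(\beta^{-d}+\frac{\log N}{N}\Big)\leq\frac Cm,$$
where the last step uses $N\geq m\log m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:descent}]
The leading $n\times n$ block $\A_0$ satisfies Assumption \ref{as:range}, and $\bK=\E_{\bomega}[n^{-1}\A_0\A_0^*]$. By Theorem \ref{thm:cond}, with high probability over the samples, the event $s_{\min}(\A_0)\gtrapprox q^{-q}$ has conditional probability at least $1/2$. In that case $\lambda_{\min}(\bK)\gtrapprox q^{-2q}$. On the other hand,
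$$\E\|N^{-1}\A\A^*-\bK\|_F^2\leq n^2/N\leq n^2q^{-5q}.$$
So $N^{-1}\A\A^*\succeq\bK/2$ with high probability, and then $\|\bc^\sharp\|_2^2\leq2/N$ whenever $\|f\|_\rho\leq1$. Also $\sum_k|\bomega_k|^2\leq2Nd\beta^2$ with high probability. By the Cauchy--Schwarz inequality, $f-f^\sharp$ is bounded by $C$ and is $C$-Lipschitz. It vanishes at the samples, so
$$R(f^\sharp)\leq C\int\min\Big\{1,\min_{j\leq m}|\bx-\bx_j|^2\Big\}d\mu(\bx).$$
The right side does not depend on $f$, and its mean tends to zero by dominated convergence.
\end{proof}

\section{Discussion}

In fixed dimension, the complexity condition in the noiseless risk bounds of \cite{CS} can essentially be squared, but it cannot be removed. Past the scale $n=(\gamma\sigma)^d$, the pseudo-inverse fits the target so closely near the origin that it imitates frequencies which are missing from the features. This forces the model to be very large elsewhere. No polynomial amount of extra data or extra features repairs the problem, so some regularization is needed even without noise.

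For fixed variances, the error found by our proof lies near $|\bx|=\gamma\sqrt{2q}$, where a test set of moderate size has no points. The result concerns the population risk under the normal distribution and the exact pseudo-inverse, as in \cite{CS}. It does not apply to clipped predictions, to truncated singular value decompositions, or to the sparse regression problem in \cite{CS}.

Several cases remain open. We do not treat the critical window $n=(\gamma\sigma)^{d+o(1)}$, or the boundary $2\gamma^2\sigma^2=1$. For $d\geq2$ we prove divergence above this boundary, but not convergence below it. Finally, our constants depend on $d$, unlike those in \cite{CS}, and the critical scale may change when $d$ grows with $n$.

\appendix
\section{Key Lemmata}

The first two lemmata are proved in Appendix \ref{app:poly}, and the next two in Appendices \ref{app:barrier} and \ref{app:stable}. Throughout, $\mu=\cN(\bzero,\bI_d)$. Lemma \ref{lm:ball} is an elementary inequality of Carbery--Wright type \cite{CW}.

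\begin{lemma}\label{lm:ball}
There is $C_0=C_0(d)$ such that for $\ell\geq1$, nonzero $P\in\mathcal{P}_\ell$, $t>0$ and $\bz\sim\mu$,
$$\Prob\big(|P(\bz)|\leq t^{2\ell}\cn{P}\big)\leq C_0t.$$
\end{lemma}

\begin{lemma}\label{lm:poly}
Let $Z$ be a set of $n$ independent points with law $\mu$. Let $p$ be the largest integer with $D_p\leq(1-1/\sqrt{\log n})n$, so that $p=q+o(q)$ and $D_p=n-o(n)$. With high probability:
\begin{itemize}
\item[(a)] every $P\in\mathcal{P}_p$ satisfies $\cn{P}\lessapprox\max_Z|P|$, and some $D_p$ points of $Z$ have a $(p,q^{o(q)})$-basis;
\item[(b)] every $S\subset Z$ has an $(\ell,n^{C\ell})$-basis with $\ell=\lceil C(|S|^{1/d}+\log n)\rceil$;
\item[(c)] $Z$ has a $(q+o(q),q^{o(q)})$-basis.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:barrier}
Let $f(\bx)=e^{-\beta^2|\bx|^2/2}$ with $\beta\geq\varepsilon$, and let $J,s$ be integers with $1\leq s\leq J/2$. If a polynomial $P$ has degree less than $2(J+s)$ and $T_{2J-1}P=T_{2J-1}f$, then for some $c=c(d,\varepsilon)>0$,
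$$\int_{|\bx|^2\leq6J}|f-P|^2d\mu\geq(2\beta^2)^{2J}(\beta J)^{-4}(cs/J)^{2s}.$$
\end{lemma}

\begin{lemma}\label{lm:stable}
Let $\bxi_1,\dots,\bxi_n\sim\cN(\bzero,\beta^2\bI_d)$ and $\bz_1,\dots,\bz_M\sim\mu$ be independent. There is $C=C(d,\varepsilon)$ such that if $\beta^d\geq n^{1+\varepsilon}$ and $M\geq Cn\log n$, then with high probability every $g=\sum_kc_ke^{i\langle\cdot,\bxi_k\rangle}$ satisfies
$$\|g\|_{L^2(d\mu)}^2\leq\frac CM\sum_{j=1}^M|g(\bz_j)|^2.$$
\end{lemma}

The remaining lemmata are quoted from the literature.

\begin{lemma}[Tur\'an--Nazarov inequality \cite{Naz}]\label{lm:turan}
Let $g(t)=\sum_{k=1}^sc_ke^{i\xi_kt}$ with real $\xi_k$. Let $I$ be an interval and let $E\subset I$ have positive measure. Then $\sup_I|g|\leq(C|I|/|E|)^{s-1}\sup_E|g|$, with $C$ universal.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound \cite{Tropp}]\label{lm:chernoff}
Consider $M$ independent positive semidefinite matrices with mean $\bI_n$ and norm at most $L$. With probability at least $1-ne^{-M/(8L)}$, the smallest eigenvalue of their average is at least $1/2$.
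\end{lemma}

\begin{lemma}[HCIZ formula \cite{HC,IZ}]\label{lm:HCIZ}
Let $\Delta(\ba)=\prod_{j<k}(a_k-a_j)$, and let $d\bU$ be the Haar probability measure on the $n\times n$ unitary group. For $\ba,\bb\in\R^n$,
$$\det\big[e^{ia_jb_k}\big]=i^{n(n-1)/2}\,\frac{\Delta(\ba)\Delta(\bb)}{\prod_{h=0}^{n-1}h!}\int e^{i\tr(\diag(\ba)\bU\diag(\bb)\bU^*)}d\bU.$$
\end{lemma}

\begin{lemma}[Log-Sobolev inequality of \cite{Meckes}, with Herbst's argument]\label{lm:unitary}
Let $F$ be a real function on the $n\times n$ unitary group with mean zero, which is $L$-Lipschitz in the Frobenius norm. Then $\int e^{uF}d\bU\leq\exp(Cu^2L^2/n)$ for all $u\in\R$, with $C$ universal.
\end{lemma}

\begin{lemma}[Chapter I, Theorem 11 in \cite{Levin}]\label{lm:cartan}
Let $\Psi$ be holomorphic on $|z|\leq2e\varrho$ with $\Psi(0)=1$, and let $0<\eta<1$. Outside a family of disks whose radii sum to at most $4\eta\varrho$, every $z$ with $|z|\leq\varrho$ satisfies
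$$\log|\Psi(z)|\geq-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2e\varrho}|\Psi(z')|.$$
\end{lemma}

\section{Proofs of Lemmata \ref{lm:ball} and \ref{lm:poly}}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lm:ball}]
By Markov's inequality, it suffices to prove that $\E|P(\bz)|^{-1/(2\ell)}\leq C_0\cn{P}^{-1/(2\ell)}$. For $d=1$, write $P(z)=a\prod_h(z-\zeta_h)$ with at most $\ell$ factors. Then $\cn{P}\leq|a|\prod_h(1+|\zeta_h|)$. H\"older's inequality gives the claim with the finite constant
$$C_1=\max\Big\{1,\ \sup_{\zeta\in\C}\E\Big(\frac{1+|\zeta|}{|z-\zeta|}\Big)^{1/2}\Big\}.$$
For $d>1$, expand $P=\sum_{h\leq\ell}P_h(\bz')(z^{(d)})^h$ and choose $h$ with $\cn{P_h}\geq\cn{P}/(\ell+1)$. The expectation over $z^{(d)}$ is at most $C_1|P_h(\bz')|^{-1/(2\ell)}$. Since $(\ell+1)^{1/(2\ell)}\leq2$, induction gives the claim with $C_0=(2C_1)^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:poly}]
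Almost surely, every square matrix obtained by evaluating distinct monomials at distinct points of $Z$ is invertible. We use the usual property of Fekete points. Given $D$ monomials and at least $D$ points, choose $D$ of the points which maximize the modulus of the determinant. By Cramer's rule, their Lagrange polynomials in the span of these monomials are bounded by $1$ at all the given points.

\medskip\noindent\textbf{Step 1: a sampling inequality.} Let $\ell\geq1$ and $D=D_\ell\leq b$. We claim that for $b$ independent points $\bz_j\sim\mu$,
\begin{equation}\label{eq:norming}
\cn{P}\leq D^2t^{-2\ell}\max_{j\leq b}|P(\bz_j)|\quad\text{for all }P\in\mathcal{P}_\ell,
\end{equation}
except with probability $D2^b(C_0t)^{b-D+1}$. The proof is a sample compression argument in the sense of \cite{LW}.

Suppose that $P$ violates \eqref{eq:norming}. Scale it so that a coefficient of largest modulus, say that of $\bz^{\ba}$, equals $1$. Then $\max_j|P(\bz_j)|<t^{2\ell}/D$. Let $Y$ index a set of $D-1$ Fekete points for the other monomials. Let $Q\in\mathcal{P}_\ell$ be the unique polynomial which vanishes at these points and has coefficient $1$ at $\bz^{\ba}$. Since $Q-P$ lies in the span of the other monomials,
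$$\max_j|(Q-P)(\bz_j)|\leq(D-1)\max_{j\in Y}|P(\bz_j)|.$$
Hence $|Q(\bz_j)|\leq t^{2\ell}\leq t^{2\ell}\cn{Q}$ for all $j$. For fixed $(\ba,Y)$, the polynomial $Q$ is independent of the other $b-D+1$ points. By Lemma \ref{lm:ball}, this event has probability at most $(C_0t)^{b-D+1}$. A union bound over $(\ba,Y)$ proves the claim.

Now take $b=n$, $\ell=p$ and $C_0t=e^{-\sqrt{\log n}}$. The failure probability is at most $n2^ne^{-n}$, and $t^{-2p}=q^{o(q)}$. This proves the first statement in (a). The second follows by choosing Fekete points.

\medskip\noindent\textbf{Step 2: partitions.} For every $\ell\geq1$, apply \eqref{eq:norming} with $C_0t=n^{-3}$ to every subset of size $2D_\ell$. The total failure probability is at most $\sum_{D\geq2}n^{2D}D4^Dn^{-3D}\to0$. Choosing Fekete points, we see that any $2D_\ell$ points of $Z$ contain $D_\ell$ points with an $(\ell,n^{C\ell})$-basis.

Given $S\subset Z$, remove such subsets one after another, each time using the largest $\ell$ for which $2D_\ell$ points remain. Since $D_{\ell+1}\leq(d+1)D_\ell$, each step removes at least a fraction $1/(2d+2)$ of the remaining points. When fewer than $2D_1$ remain, split them into singletons, each of which has a $(0,1)$-basis. This partitions $S$ into $\mathcal{O}(\log n)$ sets $S_a$ with $(\ell_a,n^{C\ell_a})$-bases. The number of remaining points decreases geometrically and $\ell^d\leq d!D_\ell$, so $\sum_a\ell_a\leq C|S|^{1/d}$.

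\medskip\noindent\textbf{Step 3: unions.} With high probability, the first coordinates of the points of $Z$ are $n^{-3}$-separated and at most $n$ in modulus. Suppose that disjoint sets $S_a\subset Z$ have $(\ell_a,\Lambda_a)$-bases. For $\bz\in Z\setminus S_a$, the polynomial
$$Q_{a,\bz}(\bu)=1-(u^{(1)}-z^{(1)})\sum_{\bv\in S_a}\frac{L_{\bv}(\bu)}{v^{(1)}-z^{(1)}}$$
equals $1$ at $\bz$ and vanishes on $S_a$. It has degree at most $\ell_a+1$ and norm at most $n^6\Lambda_a$. Multiply the basis polynomial of $\bz$ in its own set by $Q_{a,\bz}$ for all the other sets. This shows that $\bigcup_aS_a$ has a $(\sum_a(\ell_a+1),\prod_an^6\Lambda_a)$-basis.

Together with Step 2, this proves (b). For (c), apply the same construction to two sets: the $D_p$ points from (a), and the remaining $o(n)$ points, which have an $(o(q),q^{o(q)})$-basis by (b).
\end{proof}

\section{Proof of Lemma \ref{lm:barrier}}\label{app:barrier}

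\begin{proof}
Averaging over spheres does not increase the integral. The spherical average of $P$ is a polynomial of degree less than $J+s$ in $u=\beta^2|\bx|^2/2$, and its terms of degree less than $J$ are those of $e^{-u}$. By Taylor's formula, the average of $f-P$ equals
$$\frac{(-u)^J}{(J-1)!}\big(h(u)-Q(u)\big),\qquad h(u)=\int_0^1(1-t)^{J-1}e^{-tu}dt,$$
for some polynomial $Q$ of degree less than $s$.

Let $I=[2\beta^2J,2\beta^2(J+s)]$ and $U=(2+3\beta^2)J$. If $u\in I$, then $|\bx|^2\leq6J$, and $(1-t)^{J-1}e^{-tu}\geq e^{-Ut}$ for $0\leq t\leq1/2$. Restricting the integral to $[s/U,(s+1)/U]\subset[0,1/2]$ gives
$$(-1)^sh^{(s)}(u)=\int_0^1t^s(1-t)^{J-1}e^{-tu}dt\geq\frac{s^s}{(eU)^{s+1}},\qquad u\in I.$$
The $s$-th forward difference with step $\beta^2$ annihilates $Q$. Apply it to $h-Q$, and integrate over the initial subinterval of $I$ of length $\beta^2$. All arguments stay in $I$, because $s+1\leq2s$. We obtain
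$$\int_I|h-Q|\,du\geq2^{-s}\beta^{2(s+1)}\frac{s^s}{(eU)^{s+1}}\geq J^{-1}(cs/J)^s,$$
using $\beta^2/U\geq c/J$.

On $I$ we have $u^J/(J-1)!\geq c(2e\beta^2)^J$ by Stirling's formula. Since $|\bx|^2$ is chi-squared, the density of $u$ on $I$ is at least $c\beta^{-2}J^{-1/2}e^{-2(J+s)}$. Finally $|I|\leq\beta^2J$. By the Cauchy--Schwarz inequality, the integral in the lemma is at least
$$c(2e\beta^2)^{2J}\cdot\beta^{-2}J^{-1/2}e^{-2(J+s)}\cdot\frac{J^{-2}(cs/J)^{2s}}{\beta^2J}.$$
After decreasing $c$, this is at least the stated bound.
\end{proof}

\section{Proof of Lemma \ref{lm:stable}}\label{app:stable}

\begin{proof}
The exponentials need not be well-conditioned here, but they split into small and nearly orthogonal clusters. Join $k$ and $l$ if $|\bxi_k-\bxi_l|\leq\log n$, and call the connected components clusters. Let $s=\lceil2/\varepsilon\rceil$. A cluster with more than $s$ elements contains a frequency with $s$ others within distance $s\log n$. This has probability at most
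$$n\big(n(Cs\log n/\beta)^d\big)^s\leq Cn^{-1}(\log n)^{ds}.$$
So with high probability all clusters have size at most $s$. With high probability the frequencies are also $n^{-3}$-separated. Fix frequencies with both properties, and write $g=\sum_ag_a$ according to the clusters.

Let $d\nu=e^{-|\bz|^2/2}d\mu$, and let $\|\cdot\|_\nu$ be the norm of $L^2(d\nu)$. A function of one variable is bounded by its $L^2[-1,1]$ norm on a subset of $[-1,1]$ of measure at least $1$. Applying Lemma \ref{lm:turan} with such a subset, one coordinate at a time, gives
\begin{equation}\label{eq:cluster}
|g_a(\bz)|\leq C(1+|\bz|)^{ds}\|g_a\|_{L^2([-1,1]^d)}\leq C(1+|\bz|)^{ds}\|g_a\|_\nu.
\end{equation}
For $k\neq l$ in cluster $a$, choose $|\bh|\leq1$ with $\langle\bh,\bxi_k-\bxi_l\rangle=n^{-3}$. The map $g\mapsto g(\cdot+\bh)-e^{i\langle\bh,\bxi_l\rangle}g$ removes the frequency $\bxi_l$, and it multiplies $c_k$ by a number of modulus at least $n^{-3}/2$. Apply these maps to $g_a$ for all $l\neq k$ in the cluster, and evaluate at the origin. By \eqref{eq:cluster}, we get $|c_k|\leq Cn^{3s}\|g_a\|_\nu$.

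Exponentials from different clusters have inner product at most $e^{-(\log n)^2/4}$ under both $\mu$ and $\nu$. Hence the cross terms between clusters contribute $o(1)\sum_a\|g_a\|_\nu^2$ to either squared norm of $g$. In particular, $\sum_a\|g_a\|_\nu^2\leq2\|g\|_\nu^2$. Combining this with \eqref{eq:cluster} and the Cauchy--Schwarz inequality, we obtain
$$\|g\|_{L^2(d\mu)}^2\leq C\|g\|_\nu^2,\qquad\sup_{\bz}e^{-|\bz|^2/2}|g(\bz)|^2\leq Cn\|g\|_\nu^2.$$

We conclude as in \cite{CDL}. Let $\bv(\bz)$ list the values of an $L^2(d\nu)$-orthonormal basis for the span of the exponentials. The independent matrices $e^{-|\bz_j|^2/2}\bv(\bz_j)\bv(\bz_j)^*$ have mean $\bI_n$ and norm at most $Cn$. If $M$ is at least a large multiple of $n\log n$, Lemma \ref{lm:chernoff} shows that with high probability, for all $g$,
$$\frac1M\sum_j|g(\bz_j)|^2\geq\frac1M\sum_je^{-|\bz_j|^2/2}|g(\bz_j)|^2\geq\frac12\|g\|_\nu^2\geq c\|g\|_{L^2(d\mu)}^2.$$
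This proves the lemma.
\end{proof}

\end{document}
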